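# The Approximability of Permanent Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrasekaran and Shah proved that one conic geometric program (CGP) maximizes the permanent over a convex set of nonnegative $n\times n$ matrices to within the factor $n!/n^n$. We improve this guarantee and determine how far it can be improved. For fixed $k$ and $\epsilon>0$, solving $O(n^k)$ CGPs gives the factor $(1-\epsilon)e^k\,n!/n^n$. This tradeoff is sharp. For every non-integer $\alpha>0$, the best factor attainable by methods that access the set through $n^\alpha$ convex programs, chosen adaptively and at random, is $(1+o(1))e^{\lfloor\alpha\rfloor}n!/n^n$. An explicit description of the set helps very little. For semidefinite-representable sets, no polynomial-time algorithm improves on $n!/n^n$ by a factor $\exp(n^\epsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also show that the exponential rate in the guarantee of Chandrasekaran and Shah for sparse matrices is optimal at every sparsity level, even for polytopes, unless $\mathrm{P}=\mathrm{NP}$.

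## 1 Introduction

Conic geometric programs (CGPs), also called relative entropy programs, were introduced by Chandrasekaran and Shah [10, 11] as a common extension of geometric and semidefinite programs. In dual form, a CGP minimizes a relative entropy, jointly in both arguments, under affine and conic constraints. The first motivating application in [10] is the following.

**Problem 1.** Given a nonempty compact convex set $\mathcal C\subset\mathbb R_+^{n\times n}$, find a member whose permanent is close to $\mathrm{OPT}=\max_{M\in\mathcal C}\operatorname{perm}(M)$.

An algorithm has *ratio* $\rho$ if its output has permanent at least $\rho\cdot\mathrm{OPT}$. Write $\gamma_n=n!/n^n$. Propositions 6 and 7 of [10] show that Gurvits's capacity can be maximized over a conically represented $\mathcal C$ by one CGP, and that the maximizer has ratio $\gamma_n$. If all columns have at most $s$ nonzeros, the ratio is at least $c_s^n$, where $c_s=(1-1/s)^{s-1}$.

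**Previous work.** Much more is known about estimating the permanent of one nonnegative matrix. There is a randomized approximation scheme [18]. The deterministic factor was reduced to $2^{n/2}$ [4], then to $(\sqrt2-c)^n$ [2, 24], and recently to $(1+\epsilon)^n$ [12] and $e^{o(n)}$ [21]. These results do not give an algorithm for Problem 1, where the log-concavity of the capacity in $M$ is essential. Maximizing capacities is also the basis of algorithms for Nash social welfare [3] and determinant maximization [25], with the same exponential loss. To our knowledge, $\gamma_n$ has remained the best ratio for Problem 1, and no comparable lower bound was known.

**Results.** The table compares our results with those of [10].

| Setting | Ratio achieved | Ratio ruled out |
|---|---|---|
| One convex program | $\gamma_n$ [10] | $(1+\epsilon)\gamma_n$ (Theorem 6) |
| $n^\alpha$ convex programs, $k<\alpha<k+1$ | $(1-o(1))e^k\gamma_n$ (Theorem 3) | $(1+\epsilon)e^k\gamma_n$ (Theorem 6) |
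| Semidefinite description | any constant times $\gamma_n$ (Theorem 3) | $\exp(n^\epsilon)\gamma_n$ (Theorem 12) |
| Polytopes, $s$ nonzeros per column | $c_s^n$ [10] | $((1+\epsilon)c_s)^n$ (Proposition 8) |

The first two lower bounds are unconditional. The last two concern polynomial-time algorithms, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\mathrm P\ne\mathrm{NP}$ respectively. Thus the loss $e^{-n}$, which is avoidable in estimating the permanent, is intrinsic to maximizing it.

**Paper outline.** Section 2 collects entropy bounds on the permanent. Section 3 gives the algorithm, and Section 4 proves it optimal among methods based on convex programs. Section 5 treats explicit conic descriptions. Section 6 lists what remains open.

**Notational convention.** Logarithms are natural unless a base is shown. The set of doubly stochastic matrices is $\Omega_n$, and $J_n\in\Omega_n$ has all entries $1/n$. The matrix of a permutation $\sigma$ is $P_\sigma$. Inequalities between matrices are entrywise, except for the semidefinite order $\succeq$. Vector norms are Euclidean. With $0\log0=0$, we put
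$$D(X,M)=\sum_{i,j}X_{ij}\log\frac{X_{ij}}{M_{ij}},\qquad \psi(p,y)=p\log\frac py-p+y .$$

## 2 Entropy Bounds for the Permanent

The capacity of $M$ equals $\max_{X\in\Omega_n}e^{-D(X,M)}$ [29, Theorem 2.1]. The van der Waerden bound in Gurvits's form [15] therefore reads
$$\operatorname{perm}(M)\ge\gamma_n\,e^{-D(X,M)}\qquad(M\ge0,\ X\in\Omega_n).\tag{1}$$
Taylor's theorem in $p$ gives
$$\psi(p,y)\ge\frac{(p-y)^2}{2\max(p,y)}.\tag{2}$$
Since $\gamma_{j-1}/\gamma_j=(j/(j-1))^{j-1}$ lies between $e(j-1)/j$ and $e$, we also have
$$(1-k/n)\,e^k\le\gamma_{n-k}/\gamma_n\le e^k\qquad(0\le k<n).\tag{3}$$

If $\operatorname{perm}(M)>0$, the *Gibbs distribution* of $M$ gives $\sigma$ probability $\prod_iM_{i\sigma(i)}/\operatorname{perm}(M)$. Its *marginal matrix* $P\in\Omega_n$ has entries $P_{ij}=\Pr[\sigma(i)=j]$. For $n\ge2$ define the concave function
$$g(p)=\frac1n\sum_{s=0}^{n-1}\log\Big(p+(1-p)\frac s{n-1}\Big),\qquad 0<p\le 1,$$
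and interpret $p\,g(p)$ as $0$ at $p=0$. The next lemma follows from the random-order argument of Anari and Rezaei [4, Section 4], which builds on Radhakrishnan's proof of Brégman's theorem [26]. We include the short proof.

**Lemma 1.** *If $n\ge2$ and $\operatorname{perm}(M)>0$, then*
$$\log\operatorname{perm}(M)\le-D(P,M)+\sum_{i,j}P_{ij}\,g(P_{ij})\le-D(P,M)-\frac12\sum_{i,j}P_{ij}(1-P_{ij}).$$

*Proof.* We have $\log\operatorname{perm}(M)=H(\sigma)+\sum P_{ij}\log M_{ij}$, where $H$ is Shannon entropy. Reveal the values $\sigma(i)$ in an independent, uniformly random order of the rows. Let $T_i$ be the set of columns still unused when row $i$ is reached. Compare the conditional law of $\sigma(i)$ with the law on $T_i$ proportional to $P_{ij}$. The chain rule and the nonnegativity of relative entropy give
$$H(\sigma)\le\sum_i\mathbb E\Big[-\log P_{i\sigma(i)}+\log\sum_{j\in T_i}P_{ij}\Big].$$
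Given $\sigma$, the set $T_i$ consists of $\sigma(i)$ and a uniformly random set of $s$ other columns, with $s$ uniform on $\{0,\dots,n-1\}$. Jensen's inequality, applied for each $s$, bounds the conditional mean of the second logarithm by $g(P_{i\sigma(i)})$. This proves the first inequality. The second follows from $g(p)\le\log\frac{1+p}2\le-\frac{1-p}2$. ∎

Our lower bounds need to certify that a permanent is close to $\gamma_n$. McCullagh's formula [23] applies to doubly stochastic matrices with entries $O(1/n)$. We use a cruder estimate that allows large entries.

**Lemma 2.** *There is a constant $C$ such that, for all large $n$, every nonnegative $n\times n$ matrix $Y$ with unit row sums satisfies*
$$\operatorname{perm}(Y)\le\gamma_n\exp\big(C\log^2n\cdot\|Y-J_n\|_F^2\big).$$

*Proof.* Assume $\operatorname{perm}(Y)>0$, let $P$ be its marginal matrix, and put $a=1/n$. Direct calculation gives
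$$g(a)=\frac{\log\gamma_n}n\ge-1,\qquad \kappa:=g'(a)=\sum_{s=0}^{n-1}\frac{1-s/(n-1)}{s+1}\in[1,\,1+\log n].$$
Set $f(p)=p(g(p)-g(a))-\kappa a(p-a)$. The entries of $P$ and of $Y$ both sum to $n$, so Lemma 1 becomes
$$\log\frac{\operatorname{perm}(Y)}{\gamma_n}\le\sum_{i,j}\big[f(P_{ij})-\psi(P_{ij},Y_{ij})\big].$$
Concavity of $g$ gives $f(p)\le\kappa(p-a)^2$. Since $g\le0$, we also have $f(p)\le p$ for $p\ge a$. In particular $f\le1$ on $[0,1]$.

Take $n$ so large that $a\le1/(64\kappa)$. It suffices to show $f(p)\le\psi(p,y)+(64\kappa)^2(y-a)^2$ for all $p,y\in[0,1]$. There are three cases.

- If $y\ge1/(32\kappa)$, then $(64\kappa)^2(y-a)^2\ge1\ge f(p)$.
- If $y<1/(32\kappa)$ and $p\ge1/(4\kappa)$, then $p\ge e^2y$, so $\psi(p,y)\ge p\ge f(p)$.
- Otherwise $p,y\le1/(4\kappa)$. By (2), $f(p)\le2\kappa(p-y)^2+2\kappa(y-a)^2\le\psi(p,y)+2\kappa(y-a)^2$. ∎

## 3 Pinned Relative Entropy Programs

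A better analysis of capacity maximization cannot improve the ratio. On the segment joining $J_n$ to $(1-\xi)I$, the capacity is maximized only at $J_n$, and the ratio tends to $\gamma_n$ as $\xi\downarrow0$. Lemma 1 shows that every bad instance resembles this one, in that the Gibbs distribution of the optimal matrix is nearly deterministic. We can therefore guess a few of its values at almost no cost.

**Solution.** For a set of rows $I$ and an injection $\tau:I\to[n]$, define
$$V(I,\tau)=\max\big\{e^{-D(X,M)}\ :\ M\in\mathcal C,\ X\in\Omega_n,\ X_{i\tau(i)}=1\text{ for }i\in I\big\}.\tag{4}$$
When $\mathcal C$ has a conic representation, minimizing $D(X,M)$ under these constraints is a CGP in dual form. For $I=\emptyset$ it is the capacity maximization of [10], and we write $V(\emptyset)$.

Fix a family $\mathcal I$ of $k$-element sets of rows. The algorithm solves (4) for $I=\emptyset$, and for every $I\in\mathcal I$ and every $\tau$. It gives each program the *score* $\gamma_{n-|I|}V(I,\tau)$, and returns the matrix $M$ from a program of highest score. It never evaluates a permanent.

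**Theorem 3.** *Let $k\ge1$ be an integer.*

*(a) Let $\mathcal I$ consist of $b$ disjoint $k$-sets, where $2k<b\le n/k$. The algorithm solves at most $bn^k+1$ programs and has ratio at least*
$$\Big(1-\frac{2k}b\Big)\Big(1-\frac kn\Big)\,e^k\,\frac{n!}{n^n}.$$

*(b) Let $k\le n/8$ and let $\mathcal I$ consist of all $k$-sets. The algorithm solves at most $n^{2k}+1$ programs and has ratio at least $e^{k/2}\,n!/n^n$.*

*Proof.* Let $M^{I,\tau}$ be $M$ with rows $I$ and columns $\tau(I)$ deleted. If $(X,M)$ is feasible in (4), then $X^{I,\tau}$ is doubly stochastic. Applying (1) to $M^{I,\tau}$ gives
$$\operatorname{perm}(M)\ge\prod_{i\in I}M_{i\tau(i)}\cdot\operatorname{perm}(M^{I,\tau})\ge\gamma_{n-|I|}\,e^{-D(X,M)}.$$
So the permanent of the output is at least the highest score.

Assume $\mathrm{OPT}>0$ and let $M^*$ be optimal. Let $\sigma,\sigma'$ be independent samples from its Gibbs distribution, with marginal matrix $P$. The expected number of rows on which they differ is $\Delta=\sum P_{ij}(1-P_{ij})$. Lemma 1 gives $V(\emptyset)\ge e^{\Delta/2}\,\mathrm{OPT}$. If $\Delta\ge2k$, the program with $I=\emptyset$ scores at least $e^k\gamma_n\mathrm{OPT}$, and both claims hold.

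Now suppose $\Delta<2k$. Whenever $\Pr[\sigma|_I=\tau]>0$, take the marginal matrix of $(M^*)^{I,\tau}$ and extend it by ones at the positions $(i,\tau(i))$. Together with $M^*$ this is feasible in (4). Lemma 1 yields
$$V(I,\tau)\ge\prod_{i\in I}M^*_{i\tau(i)}\cdot\operatorname{perm}\big((M^*)^{I,\tau}\big)=\mathrm{OPT}\cdot\Pr[\sigma|_I=\tau].$$
The largest atom of a distribution is at least its collision probability. By (3), for each $I\in\mathcal I$ some program therefore scores at least
$$(1-k/n)\,e^k\gamma_n\,\mathrm{OPT}\cdot\Pr[\sigma|_I=\sigma'|_I].$$

In case (a), disjointness gives $\sum_{I\in\mathcal I}\Pr[\sigma|_I\ne\sigma'|_I]\le\Delta$. For some $I$, the displayed probability is thus at least $1-2k/b$.

In case (b), a random $k$-set avoids $d$ given rows with probability at least $(1-d/(n-k))_+^k$, which is convex in $d$. For some $I$, the displayed probability is thus at least $(1-2k/(n-k))^k\ge(5/7)^k$. Finally, $\frac78(5e/7)^k\ge(5e/8)^k\ge e^{k/2}$. ∎

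For fixed $k$, taking $b=\lceil\log n\rceil$ gives ratio $(1-o(1))e^k\gamma_n$ with $O(n^k\log n)$ CGPs. If each relative entropy is minimized only to additive accuracy $\xi$, the same proof loses a factor $e^{-\xi}$.

## 4 Optimality among Methods Based on Convex Programs

We now ask whether other convex programs could do better. In the *convex oracle model*, an algorithm has unlimited computing power but learns about $\mathcal C$ only through calls of two kinds:

- It submits an upper semicontinuous concave function $f:\mathbb R^{n\times n}\to[-\infty,\infty)$ and receives a maximizer over $\mathcal C$.
- It submits a matrix and receives either confirmation of membership or a strictly separating hyperplane.

Each program (4) is one call of the first kind, with $f(M)=\max_X(-D(X,M))$.

We hide a random vertex outside a fixed body, as in lower bounds for computing diameters [8]. To obtain the exact constant, we take the body to be a zonoid trimmed region in the sense of Koshevoy and Mosler [19]. For $\beta>0$ define the polytopes
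$$\mathcal T=\Big\{\sum_\sigma\mu(\sigma)P_\sigma\ :\ \mu\text{ is a probability distribution with }\mu\le\frac{n^\beta}{n!}\Big\},\qquad\mathcal C_\sigma=\operatorname{conv}(\mathcal T\cup\{P_\sigma\}).$$

**Lemma 4.** *A convex set $G$ disjoint from $\mathcal T$ meets $\mathcal C_\sigma$ for less than an $n^{-\beta}$ fraction of the permutations $\sigma$.*

*Proof.* Let $\Sigma$ be the set of such permutations, and suppose $|\Sigma|\ge n^{-\beta}n!$. Then the average $\bar P$ of $P_\sigma$ over $\Sigma$ lies in $\mathcal T$. For each $\sigma\in\Sigma$ pick a point $(1-\theta_\sigma)X_\sigma+\theta_\sigma P_\sigma\in G$ with $X_\sigma\in\mathcal T$ and $0<\theta_\sigma\le1$. Average these points with weights proportional to $1/\theta_\sigma$. The result lies in $G$ and is a convex combination of $\bar P$ and the $X_\sigma$, a contradiction. ∎

**Lemma 5.** *Fix an integer $k\ge0$ and $0<\beta<k+1$. Then $\max_{X\in\mathcal T}\operatorname{perm}(X)\le(1+o(1))e^k\gamma_n$.*

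*Proof.* Let $X=\mathbb E_\mu P_\sigma\in\mathcal T$. Carlen, Lieb and Loss [9, Theorem 1.1] proved that a matrix with rows $F_i$ has permanent at most $n!\,n^{-n/2}\prod_i\|F_i\|$. So the matrix with entries $\sqrt{nX_{ij}}$ has permanent at most $n!$. By Jensen's inequality and the bound on $\mu$,
$$\sum_{i,j}\psi(X_{ij},1/n)=2\,\mathbb E_\mu\log\prod_i\sqrt{nX_{i\sigma(i)}}\le2\beta\log n.\tag{5}$$

Fix $0<\zeta<1/4$ with $\zeta(2k+3)<k+1-\beta$, and put
$$t=n^{-\zeta},\qquad q=\lceil4\beta/t\rceil,\qquad r=2q,\qquad\eta=4\beta t\log n.$$
For large $n$, an entry of size at least $t$ contributes at least $\frac t2\log n$ to (5). So there are at most $q$ such entries. Set aside $q$ rows that contain them all.

Let $u=(1/n,\dots,1/n)$. By (2) and (5), the other rows satisfy $\sum_i\|X_i-u\|^2\le\eta$. Set aside also the $q$ of them that are farthest from $u$. Let $R$ be the set of all $r$ rows set aside. Every row outside $R$ has $\|X_i-u\|^2\le\eta/q$.

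Let $S$ be any set of $r$ columns, and write $X(R,S)$ for the sum of the entries in $R\times S$. For $i\notin R$ and large $n$, the Cauchy–Schwarz inequality gives
$$X(i,S)\le r/n+\sqrt{2\eta}\le1/2.$$
A uniformly random permutation maps more than $k$ rows of $R$ into $S$ with probability at most $r^{k+1}(r/n)^{k+1}$. Hence
$$X(R,S)=\mathbb E_\mu|\sigma(R)\cap S|\le k+r^{2k+3}n^{\beta-k-1}=k+o(1).$$

Delete rows $R$ and columns $S$ from $X$ to get $X'$, and rescale its rows to sum to one to get $Y$. Row $i$ of $Y-J_{n-r}$ is obtained from $X_i-u$ by deleting coordinates, subtracting the mean, and dividing by $1-X(i,S)$. Thus $\|Y-J_{n-r}\|_F^2\le4\eta$. Lemma 2 and (3) give $\operatorname{perm}(Y)\le(1+o(1))e^r\gamma_n$. The columns of $X$ sum to one, so
$$\operatorname{perm}(X')=\operatorname{perm}(Y)\prod_{i\notin R}\big(1-X(i,S)\big)\le\operatorname{perm}(Y)\,e^{-r+X(R,S)}\le(1+o(1))e^k\gamma_n,$$
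uniformly in $X$ and $S$.

Finally, expand $\operatorname{perm}(X)$ along the rows $R$. The coefficients of the minors $\operatorname{perm}(X')$ are the permanents of the submatrices on $R\times S$. Their sum is at most the product of the row sums over $R$, which is one. ∎

**Theorem 6.** *Fix $\alpha\ge0$. Consider a randomized algorithm that makes at most $n^\alpha$ calls in the convex oracle model. There are a polytope $\mathcal C\subset\Omega_n$ with $\mathrm{OPT}=1$ and a valid oracle for it such that, with probability $1-o(1)$, the output either lies outside $\mathcal C$ or has permanent at most $(1+o(1))e^{\lfloor\alpha\rfloor}\gamma_n$.*

*Consequently, for non-integer $\alpha$ the optimal ratio in this model is*
$$(1+o(1))\,e^{\lfloor\alpha\rfloor}\,\frac{n!}{n^n}.$$

*Proof.* Let $k=\lfloor\alpha\rfloor$, choose $\beta\in(\alpha,k+1)$, and fix an oracle for $\mathcal T$. Let the oracle for $\mathcal C_\sigma$ repeat the answer for $\mathcal T$ whenever that answer is valid.

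Fix the algorithm's random choices and run it on $\mathcal T$. To each call we attach a convex set $G$ disjoint from $\mathcal T$. For a concave function $f$, take $G=\{M:f(M)>\max_{\mathcal T}f\}$. For a separation call, take the half-space that was cut off, or the empty set if membership was confirmed. In either case, the answer is valid for $\mathcal C_\sigma$ if $\mathcal C_\sigma\cap G=\emptyset$. If the output $M$ lies outside $\mathcal T$, include $\{M\}$ as one more set.

By Lemma 4, all but a fraction $(n^\alpha+1)n^{-\beta}=o(1)$ of the polytopes $\mathcal C_\sigma$ avoid all these sets. On such a polytope the run is unchanged, and the output lies in $\mathcal T$ or outside $\mathcal C_\sigma$. Averaging over the random choices and applying Lemma 5 proves the first claim. The matching algorithm is Theorem 3(a) for $k\ge1$, and capacity maximization for $k=0$. ∎

## 5 Hardness for Conic Representations

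An algorithm that reads a description of $\mathcal C$ is not covered by Theorem 6. We now construct explicit sets that either contain a permutation matrix or contain only matrices of very small permanent.

We start from the PCP theorem [5]. It gives an $\eta_0>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from *far* formulas, in which every assignment violates at least an $\eta_0$ fraction of the clauses. Throughout, $\Phi$ is a formula with $m$ clauses in $\pm1$ variables $z$.

### 5.1 Collision Probabilities and Polyhedral Families

Encoding a formula by locally consistent distributions is a standard route to the hardness of nonconvex programs [7]. Let $L$ be a linear functional on a space of functions of $z$. For a set $S$ of variables, say that $L$ is *nonnegative on $S$* if $L(\mathbf 1[z_S=a])$ is defined and nonnegative for every $a$. Put
$$\operatorname{col}(S)=\sum_aL(\mathbf 1[z_S=a])^2.$$
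In these expressions a clause, or a sequence of clauses, stands for its set of variables. Let $v_u(z)$ be the indicator that clause $u$ is violated, and put $\delta=1-3\eta_0/8$.

**Lemma 7.** *Let $\Phi$ be far. Suppose that $L(1)\le1$, and that for every clause $u$ the functional $L$ is nonnegative on $S\cup u$ and satisfies $L(v_u)\le\theta$. Then*
$$\mathbb E_u\operatorname{col}(S\cup u)\le\delta\operatorname{col}(S)+2\theta.$$

*Proof.* Fix $a$ with $\mu_a:=L(\mathbf 1[z_S=a])>0$. Conditioning on $z_S=a$ gives a probability distribution on the variables of each clause, and these distributions agree on single variables. Let $c_{a,u}$ be the collision probability for clause $u$, and $\nu_{a,u}$ its probability of violation.

Round each variable to its likelier value, and consider a clause violated by this assignment. Each of its literals is true with probability at most $1/2$. If $\nu_{a,u}\le1/4$, some literal is true with probability in $[1/4,1/2]$, so $c_{a,u}\le5/8$. Thus $c_{a,u}\le5/8+2\nu_{a,u}$ for every such clause, the bound being trivial when $\nu_{a,u}>1/4$.

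It follows that $\mathbb E_uc_{a,u}\le\delta+2\mathbb E_u\nu_{a,u}$. Multiply by $\mu_a^2$, sum over $a$, and use $\sum_a\mu_a^2\nu_{a,u}\le L(v_u)\le\theta$. ∎

**Proposition 8.** *Fix $s\ge2$ and $\epsilon>0$. Consider polytopes $\mathcal C\subset\Omega_n$, given by linear constraints with auxiliary variables, whose members have at most $s$ nonzeros per column. It is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le((1+\epsilon)c_s)^n$.*

*Proof.* Schrijver and Valiant [27] showed that some nonnegative integer $\ell\times\ell$ matrix with all line sums $s$ has permanent at most $s^{2\ell}/\binom{s\ell}\ell$. Such a matrix is a sum of permutation matrices $P_1,\dots,P_s$. By Stirling's formula we may fix $\ell$ so that $Z=\frac1s\sum_yP_y$ has permanent at most $((1+\epsilon/2)c_s)^\ell$.

Fix a large constant $r$. Consider functionals $L$ on the span of the functions that depend on the variables of at most $r$ clauses. Require nonnegativity on every $r$-tuple of clauses, $L(1)=1$, and $L(v_u)=0$ for all $u$. This is a linear program of polynomial size. If it is infeasible, then $\Phi$ is unsatisfiable and we output $\{Z\}$.

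For an $r$-tuple $w$, view $z_w$ as a string of $3r$ bits. For each $w$ and each function $h:\{\pm1\}^{3r}\to[s]$, form the probability vector $x_y=L(\mathbf 1[h(z_w)=y])$ and the block $\sum_yx_yP_y$. Let $\mathcal C$ be the set of block-diagonal matrices with these blocks, as $L$ varies. If $L$ is evaluation at a satisfying assignment, the result is a permutation matrix.

If $\Phi$ is far, iterating Lemma 7 gives $\mathbb E_w\operatorname{col}(w)\le\delta^r$. A random $h$ identifies two distinct strings with probability $1/s$, so
$$\mathbb E_{w,h}\|x-\mathbf 1/s\|^2=\mathbb E_{w,h}\|x\|^2-1/s\le\delta^r.$$
Each block is at most $(1+s\|x-\mathbf 1/s\|)Z$. Every permanent in $\mathcal C$ is therefore at most $\exp(ns\delta^{r/2})((1+\epsilon/2)c_s)^n$, which suffices for large $r$. ∎

Since $c_s\to1/e$, this already shows that the base $e$ is optimal. The rest of this section lowers the possible gain from $e^{\epsilon n}$ to $\exp(n^\epsilon)$.

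### 5.2 A Polynomial Gap via Expander Walks

A *regular representation* of $\mathcal Q\subset\mathbb R^N$ describes it as a linear image of the bounded solution set of a linear matrix inequality (LMI), with rational data. We also require the LMI to hold strictly at some point whose image $x_0$ satisfies $x_0\ge0$ and $\|x_0\|\le1$. This condition will ensure that the final instances are strictly feasible, as assumed in [10].

**Definition 1.** Let $m\le A\le m^{O(1)}$ and $1\le B\le A^{O(1)}$. An *$(A,B)$-system* for $\Phi$ is a set $\mathcal Q\subset\mathbb R^N$ with $N=\Theta(BA^2)$ and a regular representation of polynomial size, such that:

- if $\Phi$ is satisfiable, then $\mathcal Q$ contains a $0/1$ vector with $\Omega(BA)$ ones;
- if $\Phi$ is far, then $\|x\|^2=\tilde O(B)$ for all $x\in\mathcal Q$.

Here $\tilde O$ hides powers of $\log A$. When $B=1$, the two cases mimic a permutation matrix of order $A$ and the matrix $J_A$. Our aim is to make $B$ a small power of $A$.

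The first construction combines gap amplification by expander walks [1] with the calculation behind the leftover hash lemma [17]. Positive semidefiniteness lets us apply expansion to local distributions, in the spirit of [6].

**Lemma 9.** *An $(A,B)$-system with $A\le 2m$ and $B\le A^{O(1)}$ can be constructed in polynomial time when $m$ is a perfect square.*

Repeating every clause equally often, we may always assume that $m$ is a perfect square.

*Proof.* Fix $\lambda>0$ with $\rho:=\sqrt\delta+\lambda<1$. Take a regular multigraph of constant degree on the clauses whose transition matrix satisfies $\|W-J_m\|_{\rm op}\le\lambda$. A fixed power of the Margulis–Gabber–Galil graph will do [16, Section 8].

Let $A$ be a power of two in $[m,2m]$, and put $\theta=A^{-3}$. For large $m$ we can choose $t=O(\log A)$ with
$$\rho^{t-1}+\frac{\sqrt{2\theta}}{1-\rho}\le\frac1A.$$
Let $\mathcal V$ be the span of the functions of $z_{w\cup u}$, where $w$ ranges over walks with at most $t$ vertices and $u$ over clauses. Our variable is a linear functional $L$ on the span of the products of two elements of $\mathcal V$. We impose:

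- $L(f^2)\ge0$ for all $f\in\mathcal V$;
- $L$ is nonnegative on $w\cup w'\cup u$ for all such walks $w,w'$ and clauses $u$;
- $L(1)\le1$, and $L(v_u)\le\theta$ for all $u$.

In the basis of multilinear monomials these conditions form an LMI of polynomial size. Its solution set is bounded, since the first condition gives $|L(\chi)|\le L(1)$ for every monomial $\chi$. It holds strictly at every sufficiently small positive multiple of the uniform expectation.

We claim that if $\Phi$ is far, a random walk $w$ with $t$ vertices satisfies
$$\mathbb E_w\operatorname{col}(w)\le1/A.\tag{6}$$
Regard $\mathcal V\otimes\mathcal V$ as a space of functions of two assignments $z,z'$. The form $\langle F,G\rangle=(L\otimes L)(FG)$ is the tensor square of a positive semidefinite form, so it defines a seminorm $|\cdot|$. The functions $e_S=\mathbf 1[z_S=z'_S]$ satisfy $\langle e_S,e_T\rangle=\operatorname{col}(S\cup T)$. If $F$ is a combination of the $e_w$, then
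$$|F|^2=|e_uF|^2+|(1-e_u)F|^2\ge|e_uF|^2.\tag{7}$$

Let $q_s(u)$ be the average of $e_w$ over walks with $s$ vertices that start at $u$. Put $\bar q_s=\mathbb E_uq_s(u)$ and $\|q_s\|^2=\mathbb E_u|q_s(u)|^2$. For $s<t$,
$$q_{s+1}(u)=e_u\bar q_s+e_u\big((W-J_m)q_s\big)(u).$$
By (7), the second summand has seminorm $\|\cdot\|$ at most $\lambda\|q_s\|$. For the first, let $w,w'$ be independent walks with $s$ vertices. Lemma 7 gives
$$\mathbb E_u|e_u\bar q_s|^2=\mathbb E_{w,w',u}\operatorname{col}(w\cup w'\cup u)\le\delta|\bar q_s|^2+2\theta\le\delta\|q_s\|^2+2\theta.$$
Hence $\|q_{s+1}\|\le\rho\|q_s\|+\sqrt{2\theta}$. Since $\|q_1\|\le1$ and $\mathbb E_w\operatorname{col}(w)=\langle1,\bar q_t\rangle\le\|q_t\|$, the claim (6) follows.

Next we hash. Put $\ell=\max(3t,\log_2A)$ and encode the values of $z_w$ injectively in the field $\mathbb F_{2^\ell}$. Fix a surjective $\mathbb F_2$-linear map $\pi$ from this field to a space with $A$ elements. For each walk $w$ with $t$ vertices, each $c\in\mathbb F_{2^\ell}$ and each $y$ in that space, set
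$$x_{w,c,y}=L\big(\mathbf 1[\pi(c\,z_w)=y]\big).$$
Let $\mathcal Q$ be the set of these vectors. Let $R=A^{O(1)}$ be the number of pairs $(w,c)$, and put $B=R/A\ge1$. The dimension is $RA=BA^2$. A small multiple of the uniform expectation shows that the representation is regular.

Evaluation at a satisfying assignment gives a $0/1$ vector with $R=BA$ ones. For random $c$, two distinct field elements have the same hash with probability $1/A$. So if $\Phi$ is far, (6) gives $\|x\|^2\le R(\mathbb E_w\operatorname{col}(w)+1/A)\le2B$. ∎

### 5.3 Amplification via Lift-and-Project

Passing from $x$ to a lifted matrix that models $xx^\top$ squares both $A$ and $B$, which is no progress. We reduce $B$ by keeping only a random set of entries. The key point is that one random set works for all positive semidefinite matrices simultaneously.

The proof uses random-hyperplane sketches of inner products [14, 20] and a union bound over sign patterns, as in generalization bounds for matrix prediction [28]. A further decomposition handles unequal diagonal entries.

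**Lemma 10.** *Include each pair of $[N]^2$ in a set $E$ independently with probability $p$. With probability $1-o(1)$ as $N\to\infty$, every $N\times N$ matrix $\Gamma\succeq0$ satisfies*
$$\sum_{(i,j)\in E}\Gamma_{ij}^2\le400\,p\,\|\Gamma\|_F^2+O(\log^4N)\,\|\operatorname{diag}\Gamma\|\,\|\Gamma\|_F.$$

*Proof.* **Step 1: rectangles.** We show that with probability $1-o(1)$ the following holds for all nonempty $I,J\subset[N]$, all $\alpha,\beta\ge 0$, and all vectors with $\|g_i\|^2\le\alpha$ and $\|h_j\|^2\le\beta$:
$$\sum_{E\cap(I\times J)}\langle g_i,h_j\rangle^2\le200p\sum_{I\times J}\langle g_i,h_j\rangle^2+O(\log^2N)\,\alpha\beta\,(|I|+|J|).\tag{8}$$
Let $\rho$ range over $2^{-l}$ for $0\le l\le\lceil\log_2N\rceil$, and put $d=\lceil400\rho^{-2}\log N\rceil$. A *$(\rho,s)$-pattern* is a set of the form
$$S=\{(i,j)\in I\times J:\ |\langle a_i,b_j\rangle|\ge\rho d/2\},\qquad a_i,b_j\in\{\pm1\}^d,\quad|I|+|J|=s.$$
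There are at most $(2N)^s2^{sd}$ such patterns. For fixed $S$ we have $\mathbb Ee^{|E\cap S|}\le e^{2p|S|}$, so $\Pr[|E\cap S|\ge2p|S|+v]\le e^{-v}$. Take $v=s(d+\log2N)+3\log N$. A union bound over $\rho$, $s$ and the patterns shows that, with probability $1-o(1)$, every pattern satisfies
$$|E\cap S|\le2p|S|+O(s\rho^{-2}\log N).\tag{9}$$

Assume (9). To prove (8), scale so that $\alpha=\beta=1$. Lengthen all vectors to unit vectors by adding new, mutually orthogonal components. This does not change $c_{ij}=\langle g_i,h_j\rangle$.

Let $a_i$ and $b_j$ record the signs of $g_i$ and $h_j$ against $d$ independent Gaussian vectors. Then $\langle a_i,b_j\rangle/d$ has mean $\frac2\pi\arcsin c_{ij}$. By Hoeffding's inequality, it deviates from its mean by more than $\rho/8$ with probability at most $2e^{-d\rho^2/128}<N^{-2}$. So some choice has deviation at most $\rho/8$ for all pairs.

Since $\frac2\pi|c|\le|\frac2\pi\arcsin c|\le|c|$ and $\frac2\pi-\frac18>\frac12$, the resulting pattern $S_\rho$ satisfies
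$$\{|c_{ij}|\ge\rho\}\subset S_\rho\subset\{|c_{ij}|\ge\rho/4\}.$$
Pairs with $|c_{ij}|<1/N$ contribute at most $1$ to the left side of (8). Every other pair has $\rho\le|c_{ij}|<2\rho$ for some $\rho$. The left side is therefore at most $1+\sum_\rho4\rho^2|E\cap S_\rho|$. The second inclusion gives $\sum_\rho\rho^2|S_\rho|\le\frac{64}3\sum c_{ij}^2$. Together with (9), this proves (8).

**Step 2: decomposition.** Write $\Gamma_{ij}=\langle g_i,g_j\rangle$ and $\omega=\|\operatorname{diag}\Gamma\|$. Since (8) holds for all $I,J$, we may relabel the indices so that the diagonal is nonincreasing. Then $\Gamma_{ii}\le\omega/\sqrt i$.

For $a\ge0$, let $I_a=\{i:2^a\le i<2^{a+1}\}$. Let $\Pi$ be the orthogonal projection onto the span of $\{g_i:i\in I_a\}$. For $j\ge2^a$ put $h_j=\Pi g_j$. Then $\langle g_i,h_j\rangle=\Gamma_{ij}$ for $i\in I_a$, and
$$\sum_j\|h_j\|^2\le\|\Pi\|_F\,\Big\|\sum_{j=1}^Ng_jg_j^\top\Big\|_F\le2^{a/2}\|\Gamma\|_F.$$
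Rank the indices $j\ge2^a$ by decreasing $\|h_j\|$, and let $J_{a,b}$ contain those with rank in $[2^b,2^{b+1})$. On $I_a\times J_{a,b}$ we may apply (8) with
$$\alpha=2^{-a/2}\omega,\qquad\beta=\min\big(2^{-a/2}\omega,\ 2^{a/2-b}\|\Gamma\|_F\big).$$
For these values,
$$\alpha\beta\,(2^a+2^b)\le\omega^2+\omega\|\Gamma\|_F\le2\omega\|\Gamma\|_F.$$
The $O(\log^2N)$ rectangles $I_a\times J_{a,b}$ are disjoint and cover all pairs with $i\le j$. Their transposes cover the remaining pairs. Summing (8) over both families completes the proof. ∎

We combine this lemma with a lift of the Lovász–Schrijver type [22].

**Lemma 11.** *From an $(A,B)$-system, one can construct in randomized polynomial time a set that is an $(A^2,B^{3/2})$-system with probability $1-o(1)$.*

*Proof.* Let $\mathcal Q\subset\mathbb R^N$ be the given system, and let $\mathcal Q^\circ$ be the set of points within distance $3$ of it. The set $\mathcal Q^\circ$ is described by an LMI with auxiliary variables. By regularity, this LMI can be satisfied strictly above every point of the unit ball.

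Consider symmetric matrices $\Gamma$, with columns $\Gamma_i$, such that
$$\Gamma\succeq0,\qquad\operatorname{diag}\Gamma\in\mathcal Q^\circ,\qquad\Gamma_i\in\Gamma_{ii}\,\mathcal Q^\circ\quad(i\in[N]).$$
Homogenizing the LMI of $\mathcal Q^\circ$ once for each column gives a bounded representation of polynomial size. It is strictly feasible at $\Gamma=I/N$, which is nonnegative and has Frobenius norm at most one.

Let $p\le1$ be a power of $1/2$ within a factor two of $B^{-1/2}$, and sample $E$ as in Lemma 10. Let $\mathcal Q'$ consist of the restrictions to $E$ of the feasible matrices $\Gamma$. Its representation is regular. With probability $1-o(1)$ its dimension is $\Theta(pN^2)=\Theta(B^{3/2}A^4)$.

If $\Phi$ is satisfiable, fix a $0/1$ vector $x\in\mathcal Q$ with $\Omega(BA)$ ones. Then $xx^\top$ is feasible. With probability $1-o(1)$ its restriction to $E$ has $\Omega(pB^2A^2)=\Omega(B^{3/2}A^2)$ ones.

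If $\Phi$ is far, then $F:=\max_{x\in\mathcal Q^\circ}\|x\|^2=\tilde O(B)$. Every feasible $\Gamma$ satisfies
$$\|\operatorname{diag}\Gamma\|^2\le F,\qquad\|\Gamma\|_F^2\le F\sum_i\Gamma_{ii}^2\le F^2.$$
By Lemma 10, the squared norm on $\mathcal Q'$ is at most $400pF^2+\tilde O(F^{3/2})=\tilde O(B^{3/2})$. ∎

### 5.4 Semidefinite-Representable Families

**Theorem 12.** *Fix $\epsilon>0$. A randomized polynomial-time reduction maps a formula $\Phi$ to a compact convex set $\mathcal C\subset\mathbb R_+^{n\times n}$, given by a strictly feasible LMI with auxiliary variables and of size polynomial in $n$. With probability $1-o(1)$:*

- *if $\Phi$ is satisfiable, then $\mathrm{OPT}=1$;*
- *if $\Phi$ is far, then $\mathrm{OPT}\le\exp(n^\epsilon)\,n!/n^n$.*

*Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for Problem 1 has ratio $\exp(n^\epsilon)\,n!/n^n$ on such sets.*

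*Proof.* Start from Lemma 9. Each use of Lemma 11 multiplies $\log B/\log A$ by $3/4$. After a number of rounds depending only on $\epsilon$, we obtain an $(A,B)$-system $\mathcal Q\subset\mathbb R^N$ with $B\le A^{\epsilon/4}$.

Put $n=\lfloor A/\log^2A\rfloor$. Assign each of the $N$ coordinates to an independent, uniformly random cell of an $n\times n$ matrix. Let $\varphi(x)$ be the matrix whose entry in each cell is the sum of the coordinates assigned to it. Define
$$\mathcal C=\{M\ge0:\ M\mathbf 1\le\mathbf 1,\ \ M\le\varphi(x)+J_n\text{ for some }x\in\mathcal Q\}.$$
The representation is strictly feasible at $M=J_n/2$ and $x=x_0$. The row constraints give $\mathrm{OPT}\le1$.

If $\Phi$ is satisfiable, fix a $0/1$ vector $x\in\mathcal Q$ with $\Omega(n\log^2n)$ ones. These ones fall in independent uniform cells. By the theorem of Erdős and Rényi [13], $\omega(n\log n)$ random cells contain the support of a permutation matrix with probability $1-o(1)$. That permutation matrix lies in $\mathcal C$, so $\mathrm{OPT}=1$.

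Suppose $\Phi$ is far. By the Chernoff bound, with probability $1-o(1)$ every cell receives $O(B\log^4A)$ coordinates. The Cauchy–Schwarz inequality then gives $\|\varphi(x)\|_F^2=\tilde O(B^2)$ for all $x\in\mathcal Q$. Hence $\|M\|_F^2=\tilde O(B^2)$ for all $M\in\mathcal C$.

Add a nonnegative constant to the entries of each row of $M$ to obtain $Y\ge M$ with unit row sums. Then $Y-J_n$ is $M$ with its row means subtracted, so $\|Y-J_n\|_F\le\|M\|_F$. By Lemma 2, for large $n$,
$$\operatorname{perm}(M)\le\operatorname{perm}(Y)\le\gamma_n\exp(\tilde O(B^2))\le\gamma_n\exp(n^\epsilon).$$

For the last assertion, run the reduction with $\epsilon/2$ and apply the supposed algorithm. Estimating the permanent of its output within a factor two, by [18], distinguishes the two cases. ∎

These instances have the form assumed in [10, Proposition 7]. The cone is the sum of the semidefinite cone and the subspace spanned by the coefficient matrices of the auxiliary variables.

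## 6 Discussion

Pinning $k$ entries of the doubly stochastic variable improves the guarantee of Chandrasekaran and Shah by a factor of essentially $e^k$, at the cost of about $n^k$ CGPs. No method in the convex oracle model obtains a better tradeoff with polynomially many calls. For semidefinite descriptions, Theorem 12 rules out a gain of $\exp(n^\epsilon)$ in polynomial time, while Theorem 3(b) attains that gain with $\exp(O(n^\epsilon\log n))$ programs.

Two gaps remain. First, for explicit descriptions we have not excluded a gain that is unbounded but at most $\exp(n^{o(1)})$, such as a power of $n$. Second, for polytopes we have determined only the base of the exponential. Lemmas 9 and 10 both use positive semidefiniteness, and we do not know whether Theorem 12 holds with linear constraints alone.
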